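# The Price of Substitutability in Two-Sided Capacitated Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a task with a monotone submodular utility and a matching capacity $b$ can still treat workers as substitutes. We study three versions of the question: (1) replacing the capacitated task by an uncapacitated one with a submodular utility; (2) hiring by a substitutable rule; and (3) hiring online, with free disposal, so that arrival order does not affect any worker's chances. We show that the worst-case loss is the same in all three. It is exactly $b$ for coverage utilities, so nothing beats hiring the single best worker. More generally, it is exactly $b/\phi(b)$ for coverage with a concave reward $\phi$. For coverage, we also show that the worst loss is exactly $d$ with at most $d$ features per worker, is $K^{1/2-o(1)}$ with $K$ features overall, and reaches $b^{1-\delta}$ on instances of size polynomial in $b$. Finally, strategy-proofness raises the best stability factor of deferred acceptance from at most $4$ to exactly $b$.

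## 1 Introduction

Gig platforms often assign a small team of workers to each task and value the team by the skills or demographic features it covers. Xu [1] modeled this by giving every task a monotone submodular utility and a matching capacity, and obtained constant-factor algorithms in offline and online settings. Each ingredient, taken alone, makes workers substitutes. Under a submodular utility, a newcomer can only lower the marginal value of another worker. Under a capacity and an additive utility, a newcomer can only push another worker out. This paper asks how much of this property survives when both ingredients are present. Here are three situations in which the answer matters.

**Removing capacities from a welfare problem.** Many algorithms for submodular welfare are designed for uncapacitated agents [2,3]. To use them, one would like to credit a task with the value of the best feasible team among the workers it receives. Appendix A of [1] considers this reduction and treats the resulting function as submodular. In general it is not [4], although the theorems of [1] do not depend on this point. The reduction could still be rescued if the function were always within a constant factor of *some* submodular function.

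**Hiring under deferred acceptance.** When workers have preferences over tasks, a platform can let them propose and let tasks reject. The classical guarantees rely on substitutable choices: a worker rejected from a pool is also rejected from every larger pool [5,6]. Picking the best team violates this condition, but an approximately best team might satisfy it.

**Treating early and late workers alike.** A task that can dismiss workers but cannot recall them can stay within a factor $4$ of the best team [7]. That algorithm favors incumbents. A platform may prefer that a worker's chances depend only on who applied, and not on when.

We formalize these as three models. *Each concerns a single task, so our lower bounds hold in any market containing that task, and our algorithms can be run task by task.* Let $J$ be a set of $n$ workers, let $b$ be the task's capacity, and let $g$ be a monotone submodular utility on $J$ with $g(\emptyset)=0$. A *pool* is any subset of $J$, and a *team* is a subset of size at most $b$. The capacitated utility of a pool $S$ is
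$$\tilde g(S)=\max\{g(A):A\subseteq S,\ |A|\le b\}.$$

**Submodular proxy (PROXY).** We seek a submodular function $h$ with $\tilde g(S)\le h(S)\le\rho\,\tilde g(S)$ for all pools $S$. Let $\rho_{\rm P}$ be the infimum of the feasible $\rho$.

**Substitutable hiring (HIRE).** A hiring rule maps every pool $S$ to a random team $\mathrm{Ch}(S)\subseteq S$. It is *substitutable* if $\Pr[j\in \mathrm{Ch}(S')]\le\Pr[j\in \mathrm{Ch}(S)]$ whenever $j\in S\subseteq S'$. Let $\rho_{\rm H}$ be the infimum of $\rho$ such that some substitutable rule has $\rho\,\mathbb E[g(\mathrm{Ch}(S))]\ge\tilde g(S)$ for all $S$.

**Order-independent online hiring (ON-HIRE).** The workers of a pool $S$ arrive in an order $\sigma$ fixed in advance. The algorithm knows $(J,g,b)$ but not $S$ or its size. It holds a team at all times, and a worker who is rejected or dismissed never returns. Let $p(j,\sigma)$ be the probability that $j$ is held at the end. The algorithm is *order-independent* if $p(j,\sigma)=p(j,\sigma')$ for any two orders of the same pool. Let $\rho_{\rm O}$ be the infimum of $\rho$ such that some order-independent algorithm has expected final utility at least $\tilde g(S)/\rho$ on every input.

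We call $\rho_{\rm P},\rho_{\rm H},\rho_{\rm O}$ the *three losses* of the instance. No running-time restriction is imposed. Note that $\rho_{\rm H}\le\rho_{\rm O}$: the pool $S'$ can be presented with $S$ first, so an order-independent algorithm defines a substitutable rule.

## 2 Preliminaries, Main Contributions, and Other Related Work

**Concave coverage.** Let $\phi$ be a non-decreasing concave function on the non-negative integers with $\phi(0)=0$ and $\phi(1)=1$. Suppose there are $K$ features with weights $w_k\ge0$, and worker $j$ covers a set $C_j$ of them. A *$\phi$-coverage* utility has the form
$$g(S)=\sum_k w_k\,\phi\big(|\{j\in S:k\in C_j\}|\big).$$
The choice $\phi(t)=\min(1,t)$ gives ordinary *coverage*, and $\phi(t)=\sqrt t$ gives the diversity utility of [8]. These two include all the motivating examples of [1].

**Curvature.** Write $g(j)=g(\{j\})$ for the *stand-alone value* of $j$. The utility has curvature at most $c\in[0,1]$ if every marginal value of every worker $j$ is at least $(1-c)g(j)$.

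**Example 1.** Let $b=2$, and take four workers covering the unit-weight features $\{1,2\}$, $\{2,3\}$, $\{2,4\}$ and $\{1,3\}$. Adding the last worker to the first two leaves $\tilde g$ at $3$. Adding her to the first three raises $\tilde g$ from $3$ to $4$. Thus, the capacity has turned the last two workers into complements.

**Main Contributions.** The example suggests a small defect. We show that the defect can be as large as the trivial bounds allow.

**Theorem 1** [Section 3]. *Fix a capacity $b$. Over all $\phi$-coverage utilities, the supremum of each of the three losses is exactly $b/\phi(b)$. Over all monotone submodular utilities with curvature at most $c$, it is exactly $b/(b-c(b-1))$.*

**Remarks on Theorem 1.** (1) The loss is $b$ for coverage, $\sqrt b$ for the diversity utility, and $1$ for additive utilities. In every case, ranking workers by stand-alone value is optimal in the worst case.

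(2) The online lower bound survives two relaxations. Call an algorithm *$(B,\lambda)$-relaxed* if it may hold $B$ workers, is credited with the best team among them, and only needs $p(j,\sigma)\le\lambda\, p(j,\sigma')$ for orders of the same pool. The bound is unchanged for any $B$ and $\lambda$ depending only on $b$. Hence every constant-competitive algorithm with free disposal must let arrival order change some worker's chances by an unbounded factor.

(3) The strongest bound we know how to derive from earlier work is of order $\sqrt b/\log b$, for deterministic hiring rules; see Other Related Work.

**Theorem 2** [Section 4]. *Consider coverage utilities with arbitrary capacities.*

*(a) If every worker covers at most $d$ features, the supremum of each loss is exactly $d$.*

*(b) With at most $K$ features, each loss is at most $2\sqrt K+1$, and there are instances on which each is at least $\sqrt K/2^{O(\sqrt{\log K})}$.*

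**Theorem 3** [Section 5]. *For every $\delta>0$ there is a constant $a$ such that, for every $b\ge2$, some coverage instance with capacity $b$ and at most $b^a$ workers and features has all three losses at least $b^{1-\delta}/10$. In particular, the losses can be $n^{\Omega(1)}$.*

Our last result concerns the framework of Kawase and Iwasaki [9], in which each task runs an online algorithm with free disposal inside deferred acceptance. A matching is *$\rho$-stable* if no task can gain a factor of more than $\rho$ by forming a team from workers who like it at least as much as their current outcome. They obtain $4$-stable matchings for submodular utilities with capacities.

**Theorem 4** [Section 6]. *If deferred acceptance is strategy-proof for workers whenever a given task is placed among unit-capacity tasks, then that task's algorithm is order-independent. Consequently, for coverage utilities and capacities at most $b$, the best stability factor of a strategy-proof deferred-acceptance mechanism is exactly $b$.*

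**Main Techniques.** In all three models, a solution gives each worker a share that can only shrink as the pool grows. If a worker is statistically indistinguishable from many others in the pool, her share must be small. Immorlica, Mahdian and Mirrokni [10] introduced this symmetry argument for cost sharing, and Indyk et al. [11] used one round of it for coverage.

Our main step is to iterate the argument. We hide each valuable worker in a crowd whose members are somewhat more alike, then hide each of those in a larger crowd, and so on. Eventually almost all of the share lies on near-copies of one worker, while the valuable workers are still in the pool. A product construction then gives instances of polynomial size.

**Other Related Work.** Gokhale et al. [4] give a four-item example in which $\tilde g$ is not submodular. We are not aware of earlier work quantifying the distance. Pointwise approximation between other valuation classes is studied in [12,13,14].

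A deterministic substitutable rule satisfies $\mathrm{Ch}(\bigcup_i S_i)\subseteq\bigcup_i\mathrm{Ch}(S_i)$, so it yields a composable core-set. The lower bound of order $\sqrt b/\log b$ for composable core-sets for coverage [11] therefore applies to such rules. That route cannot go beyond order $\sqrt b$, because greedy core-sets lose only $O(\sqrt b)$ [15]. Theorem 1 thus separates substitutability from composability.

Our lower bounds concern worst-case pools. When workers participate independently with known probabilities, monotone contention resolution schemes [16] give substitutable rules with constant loss on average.

## 3 The Exact Loss for Every Capacity

### 3.1 A Ranking Algorithm

> **Algorithm 1 (TOP).** Order $J$ by stand-alone value, breaking ties in a fixed way. At all times, hold the $b$ highest-ranked workers who have arrived.

TOP is order-independent. Let $h(S)$ be the sum of the $b$ largest stand-alone values in $S$. This is a weighted rank function of a uniform matroid, and hence is submodular.

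*Proof of the upper bounds in Theorem 1.* Suppose $g(A)\ge\gamma\sum_{j\in A}g(j)$ for every team $A$. Then
$$\tilde g(S)\le h(S)\le g(\mathrm{TOP}(S))/\gamma\le\tilde g(S)/\gamma,$$
so all three losses are at most $1/\gamma$.

For $\phi$-coverage, concavity gives $\phi(t)\ge t\,\phi(b)/b$ for $t\le b$, so we can take $\gamma=\phi(b)/b$. For curvature at most $c$, adding the best member of $A$ first gives
$$g(A)\ge c\max_{j\in A}g(j)+(1-c)\sum_{j\in A}g(j),$$
so we can take $\gamma=1-c+c/b$. ∎

### 3.2 Schemes and Traps

A *scheme* on $J$ assigns a number $\xi(j,S)\ge0$ to each $j\in S\subseteq J$, such that $\xi(j,S')\le\xi(j,S)$ whenever $j\in S\subseteq S'$. For $A\subseteq S$, write $\xi(A,S)=\sum_{j\in A}\xi(j,S)$, and let $\|\xi\|=\max_S\xi(S,S)$.

A random pair $(S,Z)$ of subsets of $J$ is an *$\varepsilon$-trap* if every scheme satisfies
$$\mathbb E[\xi(S\setminus Z,S)]\le\varepsilon\|\xi\|.$$

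**Lemma 1.** *Suppose all stand-alone values are at most $1$. Let $(S,Z)$ be an $\varepsilon$-trap for which $\tilde g(S)\ge\beta$ and $\tilde g(Z)\le\zeta$ always hold. Then each of the three losses is at least $\beta/(\zeta+\varepsilon b)$. Every $(B,\lambda)$-relaxed online algorithm has loss at least $\beta/(\zeta+\varepsilon\lambda B)$.*

*Proof.* **PROXY.** Let $h$ be submodular with $\tilde g\le h\le\rho\tilde g$. We may assume that $h$ is monotone. Indeed, $h'(A)=\min_{A'\supseteq A}h(A')$ is monotone and lies between $\tilde g$ and $h$. It is submodular, as seen by applying the submodularity of $h$ to two minimizers.

Fix an order of $J$, and let $\xi(j,A)$ be the marginal value of $j$ under $h$ given the earlier members of $A$. This is a scheme with $\xi(A,A)=h(A)\le\rho b$. Moreover,
$$\xi(S\cap Z,S)\le\xi(S\cap Z,S\cap Z)=h(S\cap Z)\le\rho\zeta.$$
Therefore $\beta\le\mathbb E[\xi(S,S)]\le\rho\zeta+\varepsilon\rho b$.

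**HIRE.** By subadditivity, every set $A$ satisfies
$$\tilde g(A)\le\tilde g(Z)+|A\setminus Z|.\tag{1}$$
For a substitutable rule, $\xi(j,A)=\Pr[j\in\mathrm{Ch}(A)]$ is a scheme with $\|\xi\|\le b$. By (1), the rule's expected utility on the random pool $S$ is at most $\zeta+\varepsilon b$, while $\tilde g(S)\ge\beta$.

**ON-HIRE.** For a $(B,\lambda)$-relaxed algorithm, let $\xi(j,A)$ be the minimum of $p(j,\sigma)$ over all orders $\sigma$ of $A$. Appending workers to a sequence cannot increase $p(j,\cdot)$, so $\xi$ is a scheme. We also have $\|\xi\|\le B$, and $p(j,\sigma)\le\lambda\xi(j,A)$ for every order $\sigma$ of $A$. By (1), the expected final utility on $S$ is at most $\zeta+\varepsilon\lambda B$, whichever order is used. The unrelaxed case is $B=b$, $\lambda=1$. ∎

### 3.3 A Family of Hard Instances

**The instance $\mathcal I(q,u,d)$.** Let $\Sigma=[q]\cup U$, where $[q]=\{1,\dots,q\}$ and $U$ consists of $u\ge1$ further symbols. The workers are the words in $\Sigma^d$. The features are the pairs in $[d]\times\Sigma$, each of weight $1/d$. Worker $x$ covers the features $(\ell,x_\ell)$ for $\ell\in[d]$, so her stand-alone value is $1$.

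Let $\Gamma$ be the group that permutes $\Sigma$ separately in each coordinate. It acts on workers and features and preserves every $\phi$-coverage utility. We use the following notation.

| Notation | Meaning |
|---|---|
| $v^k$, $k\in[q]$ | The *root* $(k,\dots,k)$ |
| $I(x)$ | The set of coordinates $\ell$ with $x_\ell\notin U$ |
| $Z_r$ | The set of workers $x$ with $\lvert I(x)\rvert\le r$ |
| $Q(x)$ | The words $y$ with $y_\ell\in U\cup\{x_\ell\}$ for $\ell\in I(x)$, and $y_\ell=x_\ell$ elsewhere |

When $q=b$, every $\phi$-coverage utility on this instance satisfies
$$g(\{v^1,\dots,v^b\})=b,\qquad \tilde g(Z_r)\le u\,\phi(b)+br/d.\tag{2}$$
The equality holds because the roots cover disjoint features. For the inequality, the features in $[d]\times U$ have total weight $u$, and a team covers each at most $b$ times. Each member of $Z_r$ covers at most $r$ other features, and $\phi(t)\le t$.

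**Theorem 5.** *Let $q\ge2$, $u\ge1$, $L\ge1$, $\varepsilon\in(0,1)$, and $\kappa=\lceil3L/\varepsilon\rceil$. Suppose the integers $r$ and $d$ satisfy*
$$r\ge2^L\log_2(\kappa q),\qquad d\le r(u+1)^L/6.$$
*Then $\mathcal I(q,u,d)$ has a random pool $S_0$ containing all roots such that $(\pi S_0,\pi Z_r)$ is an $\varepsilon$-trap, where $\pi$ is an independent uniform element of $\Gamma$.*

We first derive Theorem 1 from this result, and prove it in Section 3.4.

*Proof of the lower bounds in Theorem 1.* The case $b=1$ is trivial. Otherwise, take $q=b$ and $u=1$. Choose $L$ with $6\cdot2^{-L}\le\varepsilon$, let $r$ be a sufficiently large multiple of $6$, and set $d=r2^L/6$. Then $r/d\le\varepsilon$.

By (2), Theorem 5 and Lemma 1, each loss is at least $b/(\phi(b)+2\varepsilon b)$. For relaxed algorithms, the bound is $b/(\phi(b)+\varepsilon b+\varepsilon\lambda B)$. Both tend to $b/\phi(b)$ as $\varepsilon\to0$.

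For the curvature statement, take $\phi(t)=c+(1-c)t$ for $t\ge1$. The resulting utilities have curvature at most $c$, and $\phi(b)=b-c(b-1)$. ∎

### 3.4 Proof of Theorem 5

We start with the step that hides one worker.

**Lemma 2.** *Fix a worker $x$. Draw $x^1,\dots,x^m$ independently and uniformly from $Q(x)$, and let $F=\{x,x^1,\dots,x^m\}$. For an independent uniform $\pi\in\Gamma$ and any scheme $\xi$,*
$$\mathbb E[\xi(\pi x,\pi F)]\le\Big(\frac1{m+1}+\frac m{|Q(x)|}\Big)\|\xi\|.$$

*Proof.* Draw $\tau\in\Gamma$ independently of everything else, as follows. In each coordinate $\ell\in I(x)$, it applies an independent uniform permutation of $U\cup\{x_\ell\}$. It fixes all other symbols and coordinates.

Put $y^0=\tau x$ and $y^i=\tau x^i$ for $i\ge 1$. Then $y^0$ is uniform on $Q(x)$. Since $\tau$ permutes $Q(x)$, the words $y^1,\dots,y^m$ are independent and uniform on $Q(x)$ given $\tau$. Hence $y^0,\dots,y^m$ are i.i.d.

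Let $F'=\{y^0,\dots,y^m\}$. The element $\pi\tau$ is uniform on $\Gamma$ and independent of the $x^i$, so
$$\mathbb E[\xi(\pi x,\pi F)]=\mathbb E[\xi(\pi y^0,\pi F')].$$
Let $D_i$ be the event that $y^i$ differs from the other $m$ words. We always have
$$\sum_{i=0}^m\xi(\pi y^i,\pi F')\,\mathbf 1[D_i]\le\|\xi\|,$$
and the $m+1$ terms have equal expectations. Finally, $D_0$ fails with probability at most $m/|Q(x)|$, and every share is at most $\|\xi\|$. ∎

**A Random Forest of Workers.** Set $N_0=q$, $m_t=\kappa N_t$, and $N_{t+1}=N_tm_t$. Build a forest of depth $L$ whose $q$ top nodes are labeled $v^1,\dots,v^q$. A node at depth $t<L$ with label $x$ has $m_t$ children, whose labels are drawn independently and uniformly from $Q(x)$. Let $S_0$ be the set of all labels.

There are $N_t$ nodes at depth $t$. Since $\kappa N_{t+1}=(\kappa N_t)^2$,
$$\kappa N_L=(\kappa q)^{2^L}\le2^r.\tag{3}$$

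*Proof of Theorem 5.* Let $S=\pi S_0$ and $Z=\pi Z_r$. Fix a scheme, scaled so that $\|\xi\|\le1$. Writing $x_\nu$ for the label of node $\nu$, we have
$$\xi(S\setminus Z,S)\le\sum_\nu\mathbf 1[x_\nu\notin Z_r]\;\xi(\pi x_\nu,S).$$

**Internal nodes.** Consider a node at depth $t<L$, and condition on its label $x\notin Z_r$. Then $|Q(x)|=(u+1)^{|I(x)|}\ge2^{r+1}$. Shrinking the pool to this node and its children cannot decrease her share. By Lemma 2, her expected share is therefore at most $1/m_t+m_t2^{-r-1}$.

Using $N_{t+1}\ge2N_t$ and (3), the internal nodes contribute at most
$$\sum_{t<L}\Big(\frac{N_t}{m_t}+\frac{N_{t+1}}{2^{r+1}}\Big)\le\frac L\kappa+\frac{N_L}{2^r}\le\frac{L+1}\kappa.$$

**Leaves.** In passing from a parent to a child, each coordinate outside $U$ stays outside $U$ independently with probability $1/(u+1)$. Coordinates in $U$ do not change. Thus, for a leaf label $x$, the quantity $|I(x)|$ is binomial with parameters $d$ and $(u+1)^{-L}$. It follows that
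$$\Pr[x\notin Z_r]\le\binom dr(u+1)^{-Lr}\le\Big(\frac{\mathsf e\,d}{r(u+1)^L}\Big)^r\le2^{-r}.$$
The leaves contribute at most $N_L2^{-r}\le1/\kappa$.

The total is at most $(L+2)/\kappa\le\varepsilon$. ∎

## 4 Coverage with Few Features

### 4.1 A Sampling Algorithm

> **Algorithm 2 (SAMPLE, with an integer parameter $m\ge1$).**
>
> **Offline Phase.** Each worker $j$ lists her $m$ heaviest features, padding with blanks if she has fewer. She draws one entry $f(j)$ uniformly from the list.
>
> **Online Phase.** Among the features drawn by the workers who have arrived, select the $b$ heaviest, or all of them if there are fewer. For each selected feature, hold the first arrived worker, in a fixed order of $J$, who drew it. Ties between features are broken in a fixed way.

A worker who drew a blank is never held. Any other worker is passed over only because $b$ higher-ranked features are present, or because a worker earlier in the fixed order drew her feature. Both reasons persist as the pool grows. So SAMPLE never recalls a worker, and it is order-independent.

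Let $h_f(S)$ be the total weight of the selected features on pool $S$. It is a weighted rank function of a truncated partition matroid, so it is monotone and submodular. The team held by SAMPLE has utility at least $h_f(S)$, and therefore $h_f\le\tilde g$.

*Proof of the upper bounds in Theorem 2.* Let $A$ be an optimal team in $S$, and let $M(S)=\max_{j\in S}g(j)$, with $M(\emptyset)=0$.

A feature listed by a member of $A$ is drawn by some member of $A$ with probability at least $1/m$. Since $|A|\le b$, these features have total weight at most $m\,\mathbb E[h_f(A)]\le m\,\mathbb E[h_f(S)]$. A feature covered by $j\in A$ but not listed by her has weight at most $g(j)/m\le M(S)/m$. Hence
$$\tilde g(S)\le m\,\mathbb E[h_f(S)]+m'M(S),\tag{4}$$
where $m'=K/m$ in general, and $m'=0$ if no worker has more than $m$ features.

The right side of (4) is submodular and at most $(m+m')\tilde g(S)$, so $\rho_{\rm P}\le m+m'$. Now run SAMPLE with probability $m/(m+m')$, and otherwise hold only the best single worker. By (4), this gives $\rho_{\rm H}\le\rho_{\rm O}\le m+m'$. Take $m=d$ for part (a) and $m=\lceil\sqrt K\rceil$ for part (b). ∎

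### 4.2 Matching Lower Bounds

*Proof of the lower bound in Theorem 2(a).* One round of hiding suffices here, in the spirit of [11]. Use $\mathcal I(b,u,d)$ with $u=\lceil b^{2/3}\rceil$. Put $Q_k=Q(v^k)$ and $S_0=\bigcup_kQ_k$, and let $\pi\in\Gamma$ be uniform.

The elements of $\Gamma$ that preserve $Q_k$ act transitively on it. So for any scheme, $\mathbb E[\xi(\pi x,\pi Q_k)]$ is the same for all $x\in Q_k$. Consequently,
$$\mathbb E[\xi(\pi x,\pi S_0)]\le\mathbb E[\xi(\pi x,\pi Q_k)]\le\|\xi\|/|Q_k|.$$
At most a fraction $\binom d2/(u+1)^2$ of $Q_k$ lies outside $Z_1$. Summing over $k$ shows that $(\pi S_0,\pi Z_1)$ is an $\varepsilon$-trap with $\varepsilon=d^2b^{-1/3}$.

By (2) and Lemma 1, each loss is at least $b/(u+b/d+\varepsilon b)$. This tends to $d$ as $b\to\infty$. ∎

*Proof of the lower bound in Theorem 2(b).* We may assume $K\ge8$. Let $L\ge1$ be the largest integer with $2\cdot2^{2L^2}\le K$. Apply Theorem 5 with
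$$q=d=b=2^{L^2},\qquad u=2^L-1,\qquad\varepsilon=1/b,\qquad r=\lceil2^L\log_2(3Lb^2)\rceil.$$
Its conditions hold because $\kappa q=3Lb^2$, $(u+1)^L=d$ and $r\ge6$. The instance has $d(b+u)\le2b^2\le K$ features.

By (2) and Lemma 1, each loss is at least $b/(u+r+1)=b/2^{O(L)}$. The choice of $L$ gives $b\ge\sqrt K/2^{O(L)}$ and $L\le\sqrt{\log_2K}$. ∎

## 5 Hard Instances of Polynomial Size

The instances of Section 3 have exponentially many workers. To obtain smaller ones, we take powers of a fixed instance. The next lemma shows that traps multiply.

**Lemma 3.** *Let $(S_i,Z_i)$, $i\in[s]$, be independent $\varepsilon$-traps on $J_0$, and let $S=\prod_iS_i$. For $R\subseteq[s]$, let $W_R$ be the set of $x\in S$ with $x_i\notin Z_i$ for all $i\in R$. Then every scheme on $J_0^s$ satisfies*
$$\mathbb E[\xi(W_R,S)]\le\varepsilon^{|R|}\|\xi\|.$$

*Proof.* We prove a stronger statement by induction on $|R|$: the bound holds when the factors $S_i$ with $i\notin R$ are arbitrary fixed sets. For $R=\emptyset$, this is the definition of $\|\xi\|$.

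Otherwise, pick $i\in R$. For $Y\subseteq J_0$, let $S^Y$ and $W^Y$ be the product sets $S$ and $W_R$ with the $i$-th factor replaced by $Y$. For $y\in Y$, define
$$\xi'(y,Y)=\mathbb E\big[\xi(W^{\{y\}},S^Y)\big],$$
where the expectation is over the pairs indexed by $R\setminus\{i\}$.

Since $S^Y$ grows with $Y$, the function $\xi'$ is a scheme on $J_0$. By induction,
$$\xi'(Y,Y)=\mathbb E[\xi(W^Y,S^Y)]\le\varepsilon^{|R|-1}\|\xi\|$$
for every $Y$. Independence and the trap property now give
$$\mathbb E[\xi(W_R,S)]=\mathbb E[\xi'(S_i\setminus Z_i,S_i)]\le\varepsilon\|\xi'\|\le\varepsilon^{|R|}\|\xi\|.\qquad ∎$$

*Proof of Theorem 3.* Choose $\alpha\in(0,1/4]$ with $H_2(2\alpha)+2\alpha\le\delta$, where $H_2$ is binary entropy. Let $\varepsilon=4^{-1/\alpha}$.

**The base instance.** As in the proof of Theorem 1, Theorem 5 gives an $\varepsilon$-trap on $\mathcal I(2,1,d)$ with $r/d\le\varepsilon$, where $d$ depends only on $\delta$. Call a feature *common* if it lies in $\pi([d]\times U)$. The common features have total weight $1$, and the others have total weight $2$. For a worker in $\pi Z_r$, at most an $\varepsilon$ fraction of her features are not common.

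**The product instance.** Let $s=\lfloor\log_2b\rfloor$. Workers are $s$-tuples of base workers, and features are $s$-tuples of base features, each of weight $d^{-s}$. Worker $x$ covers $C_{x_1}\times\dots\times C_{x_s}$, so her stand-alone value is $1$. There are $3^{ds}$ workers and $(3d)^s$ features. Both numbers are at most $b^{2d}$.

Take $s$ independent copies $(S_i,Z_i)$ of the base trap, each with its own set of common features. Let $S=\prod_iS_i$. Let $Z$ be the set of workers $x$ having $x_i\notin Z_i$ for fewer than $\alpha s$ indices $i$. We verify the three hypotheses of Lemma 1.

First, $S\setminus Z$ is covered by the sets $W_R$ with $|R|\ge\alpha s$. By Lemma 3, $(S,Z)$ is a trap with parameter $2^s\varepsilon^{\alpha s}=2^{-s}\le2/b$.

Second, each $S_i$ contains two workers with disjoint features. So $S$ contains $2^s\le b$ workers with pairwise disjoint features, and $\tilde g(S)\ge2^s\ge b/2$.

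Third, call a product feature *central* if at most $2\alpha s$ of its components are not common. The central features have total weight
$$\sum_{t\le2\alpha s}\binom st2^t\le2^{(H_2(2\alpha)+2\alpha)s}\le b^\delta.$$
Now take $x\in Z$ and draw one of her features uniformly. Its components are independent. If it is not central, then more than $\alpha s$ indices $i$ have both $x_i\in Z_i$ and an $i$-th component that is not common. This has probability at most $2^s\varepsilon^{\alpha s}\le2/b$. Thus, each member of $Z$ covers non-central weight at most $2/b$, and $\tilde g(Z)\le b^\delta+2$.

By Lemma 1, each loss is at least $(b/2)/(b^\delta+4)\ge b^{1-\delta}/10$. Taking $\delta=1/2$ and using $n\le b^{2d}$ gives the last claim. ∎

## 6 Strategy-Proof Deferred Acceptance

We use the usual round-based procedure. Each worker reports a list of tasks and can be held by one task at a time. In every round, each worker who is not held proposes to the next task on her list, if there is one. Each task feeds that round's proposals, in a fixed order, to its online algorithm.

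A task's algorithm sees only its own instance and its sequence of proposers. Unit-capacity tasks hold their most valuable proposer. The mechanism is *strategy-proof* if no worker can misreport to obtain a lottery that strictly stochastically dominates her truthful one. It is $\rho$-stable if all its outcomes are.

The use of auxiliary unit-capacity tasks to expose a defect in one task's choices follows Hatfield and Milgrom [6]. Here they let a worker control when another worker arrives.

*Proof of Theorem 4.* Let task $i$ run the given algorithm. It suffices to show that $p(j,\sigma)=p(j,\sigma')$ when $\sigma$ and $\sigma'$ differ by swapping two adjacent workers $z,z'$. Choose the names so that $z\ne j$ and $z$ precedes $z'$ in $\sigma$.

Call a unit-capacity task *closed* if its most valuable worker is an extra worker who lists only that task. Listing a closed task delays any other worker by exactly one round. We use as many closed tasks as needed.

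Assign every worker other than $z$ a distinct round, at least $5$, in the order given by $\sigma$. Do this so that $z'$ gets a round $T\ge6$ and rounds $T-1$ and $T+1$ are unused. Every worker other than $j$ and $z$ lists closed tasks followed by $i$, so that she reaches $i$ in her assigned round.

Add a unit-capacity task $i'$ and an extra worker $e$, with $i'$ ranking $e\succ j\succ z$. Worker $e$ lists three closed tasks and then $i'$. Worker $z$ lists $i'$, then $T-4$ closed tasks, and then $i$. Consider two lists for $j$, each ending with $i$ and padded with closed tasks so that she reaches $i$ in her assigned round.

1. She lists $i'$ second. She displaces $z$ in round $2$ and is displaced by $e$ in round $4$. Then $z$ reaches $i$ in round $T-1$, and $i$ sees $\sigma$.
2. She omits $i'$. Worker $e$ displaces $z$ in round $4$. Then $z$ reaches $i$ in round $T+1$, and $i$ sees $\sigma'$.

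In both cases, $j$ ends up at $i$ or unmatched. Either list could be her true preference, so strategy-proofness forces $p(j,\sigma)=p(j,\sigma')$. This proves order-independence.

For the consequence, fix $\rho<b$. By Theorem 1, there is a coverage task on which every order-independent algorithm has loss greater than $\rho$. Moreover, the proof of Lemma 1 gives a pool $S$ with expected utility below $\tilde g(S)/\rho$, even when every pool is presented in the mechanism's fixed order. If the workers of $S$ list only this task, some outcome is not $\rho$-stable.

Conversely, running TOP at every task gives classical deferred acceptance with fixed priorities, which is strategy-proof for workers [17]. Every worker who likes a task at least as much as her outcome has proposed to it. By Section 3.1, the task's team is within a factor $b$ of the best team among its proposers. So the outcome is $b$-stable. ∎

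## 7 Conclusions and Future Work

We have determined the worst-case cost of treating workers as substitutes when a task has both a submodular utility and a capacity. The constant-factor guarantees known for such tasks cannot be recovered through submodular proxies, substitutable hiring, or order-independent online algorithms.

Two questions remain. First, we have not determined the exponent in terms of the number of workers. Theorem 3 gives a small positive exponent. In the other direction, the loss is at most $\sqrt n$: TOP loses at most $b$, while for $n\ge b$ both random priorities and the proxy $h=g$ lose at most $n/b$. Second, Theorem 4 covers deferred-acceptance mechanisms only. Can a strategy-proof mechanism of a different form achieve a constant stability factor?
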